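# The Price of Almost a Single Message: Counting Queries under Interactive Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model of differential privacy, the RM² mechanism of Luo et al. answers counting queries accurately with $1+o(1)$ messages per user. It needs the domain to be smaller than the number of users $n$, except for one-dimensional ranges, where an extra round can shrink the domain. We determine how far interaction can take this idea for an arbitrary workload. Let $t_W(N)$ be the least number of queries of $W$ that tell $N$ domain elements apart. With standard privacy parameters and workloads of at most quasi-polynomial size, a protocol with polylogarithmically many messages per user can be converted into an interactive one with $1+o(1)$ messages. Its error grows by a polylogarithmic factor plus $\tilde O(\sqrt{n/t_W(n/\mathrm{polylog}\,n)})$. Conversely, every $(1+o(1))$-message protocol, with any number of rounds, has error $\Omega(\sqrt{n/t_W(O(n))})-1$. Over large domains, the optimal error is therefore $\tilde\Theta(n^{1/2-1/(2d)})$ for range queries in any fixed dimension $d\ge2$, and we obtain the exact exponent for every fixed data cube. For two-dimensional ranges we also find the optimal error with $m+o(1)$ messages, for every fixed $m$: it is $\tilde\Theta(n^{1/(2m+2)})$.

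**Additional Key Words and Phrases:** Differential privacy; Shuffle model; Message complexity; Domain reduction

## 1 Introduction

The accuracy that differential privacy (DP) [8] allows depends on whom the users trust.

- In *central-DP*, a curator sees the data. The matrix mechanism [16] then answers structured workloads, such as range queries and data cubes, with polylogarithmic error.
- In *local-DP*, nobody is trusted, and even one count has error $\Omega(\sqrt n)$.
- In *shuffle-DP* [2, 7], a shuffler hides who sent which message. Central accuracy often becomes possible again, and the main cost is the number of messages to be shuffled.

A *counting query* asks how many users satisfy a predicate, and a *workload* $W$ is a set of $Q$ such queries over a domain of size $B$. The natural target is $1+o(1)$ messages per user. It has been reached with polylogarithmic error in three settings:

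1. frequency estimation, over small or large domains [17];
2. workloads with a suitable query strategy over a domain smaller than $n$, by RM² [18];
3. one-dimensional ranges over a large domain, by first learning a small domain that fits the data and then running RM² [18].

The third result suggests that interaction might remove the restriction on the domain in general. This paper asks which workloads admit such a domain reduction, and how much accuracy the others must lose.

### 1.1 Our Contributions

Throughout, $\varepsilon\le1$ and the failure probability $\beta\le1/4$ are positive constants, $\delta\le n^{-2}$, $\log(BQ/\delta)\le\mathrm{polylog}\,n$, and $n$ is sufficiently large. The $\tilde O$ notation hides factors polylogarithmic in $n$.

A set of queries cuts the domain into *classes*, two elements being in the same class if all these queries agree on them. The *separation number* $t_W(N)$ is the least number of queries of $W$ that produce at least $N$ classes, or $\infty$ if there is no such number. It is the inverse of the dual shatter function. We show that this number, at $N\approx n$, governs the price of using almost a single message.

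1. **A message reduction for every workload (Section 4).** Suppose $W$ can be answered for up to $n$ users with $\tilde O(1)$ messages each and error $\gamma$, with $\varepsilon,\delta,\beta$ reduced by a polylogarithmic factor. Using that protocol as a black box, we obtain an interactive protocol with $1+o(1)$ messages and error
$$\tilde O\Big(\gamma+1+\sqrt{n/t_W(n/\mathrm{polylog}\,n)}\Big).$$

2. **A lower bound for every workload (Section 5).** Every protocol with at most $\mu$ expected messages per user, for a constant $\mu<2(1-\beta)$, has error
$$\Omega\Big(\sqrt{n/t_W(O(n))}\Big)-1.$$
The number of rounds, the message length and the analyzer are unrestricted. The two square-root terms match whenever $t_W$ changes by only a polylogarithmic factor between the two arguments, as it does in all our applications.

3. **Optimal errors for ranges and data cubes (Section 6).** These are listed in Table 1. For two-dimensional ranges we obtain the trade-off for every fixed number of messages, and two rounds already attain it.

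| Workload | Messages per user | Optimal error |
|---|---|---|
| $d$-dimensional ranges, $d\ge2$ | $1+o(1)$ | $\tilde\Theta(n^{1/2-1/(2d)})$ |
| Data cube of breadth $d\ge2$ (Section 6.2) | $1+o(1)$ | $\tilde\Theta(n^{1/2-1/(2d)})$ |
| 2D ranges, fixed $m$, $\beta<1/(m+1)$ | $m+o(1)$ | $\tilde\Theta(n^{1/(2m+2)})$ |
| 2D ranges | $\Theta(\log n/\log\log n)$, necessary and sufficient | $\tilde O(1)$ |

*Table 1. Results for a constant number of attributes, each with at least $n$ values. The lower bounds hold for any number of rounds.*

### 1.2 Related Work

Almost-single-message protocols were given for summation [12] and frequency estimation [17]. Ghazi et al. [10] ran the matrix mechanism with polylogarithmically many messages. RM² [18] reduced this to $1+\tilde O(B/n)$ for range queries. For the workloads in Table 1, we know of no earlier $(1+o(1))$-message protocol that improves polynomially on the $\tilde O(\sqrt n)$ error of local-DP.

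Chen et al. [6] and Beimel et al. [4] proved one-round lower bounds by guessing which shuffled messages belong to a user, and [6] asked for lower bounds against interactive protocols. We apply their guessing idea to groups of users. We combine it with the standard fact that independent inputs stay independent given a transcript with known senders, used for two-party DP in [19]. Huang and Yi [15] studied a related non-private problem, the communication needed to approximate range counts held by many sites.

Shatter functions appear in central-DP error bounds [20] and in domain reduction from public data [3]. Our reduction borrows four tools: the reweighting of Chazelle and Welzl [5], random-sign sketches [1], the parallel set cover rule of Grunau et al. [13], and the idea, used by PREM [11], of removing the supports of violated queries from an active part of the domain.

## 2 Preliminaries

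### 2.1 Notation

User $i$ holds $v_i\in[B]$. One domain element, $\perp$, satisfies no query. A query is a function $w:[B]\to\{0,1\}$, and its answer on a tuple $v$ is $w(v)=\sum_i w(v_i)$. The *load* of a set $A\subseteq[B]$ is the number of users whose value lies in $A$. Logarithms are to base 2. We put
$$\Lambda=\lceil C_0\log(nBQ/(\beta\delta))\rceil$$
for a sufficiently large absolute constant $C_0$.

### 2.2 Differential Privacy

We use the interactive shuffle model of [4]. In each round, every user computes a multiset of messages from her value, her private coins and the public history. The shuffler publishes the union of these multisets. The *transcript* $\Pi$ consists of everything published, including public coins, and the answers are a function of $\Pi$. All random variables are discrete.

A protocol is $(\varepsilon,\delta)$-DP if
$$\Pr[\Pi(v)\in E]\le e^\varepsilon\Pr[\Pi(v')\in E]+\delta$$
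for every event $E$ and all $v,v'$ that differ in one position. Privacy parameters add up under adaptive composition [8]. Every message is tagged with its round and with the sub-protocol it belongs to.

A protocol *sends $\mu$ messages per user* if, on every input, the expected total over all rounds is at most $\mu n$. It *has error $\alpha$* if, on every input, all $Q$ answers are within $\alpha$ of the truth with probability at least $1-\beta$.

### 2.3 Base Protocols and the Matrix Mechanism

An *$(n_0,M,\gamma)$-base protocol* $\mathcal B$ answers $W$ for $n_0$ users with $M$ messages per user and error $\gamma$, under the parameters
$$(\varepsilon_0,\delta_0,\beta_0)=(\varepsilon,\delta,\beta)/\Lambda^3.$$

View $W$ as a $Q\times B$ matrix. It has a *sparse strategy* if $W=LA$, where $A$ is a 0-1 matrix with $\tilde O(1)$ ones per column and each row of $L$ has $\ell_1$-norm $\tilde O(1)$. Range trees give sparse strategies in constant dimension. A data cube with a constant number of cuboids is its own sparse strategy.

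**Lemma 2.1 (cf. [10, 18]).** *A workload with a sparse strategy has a one-round $(n_0,\tilde O(1),\tilde O(1))$-base protocol for every $2\le n_0\le n$.*

*Proof.* Under the parameters above, all frequencies can be estimated in one round with $\tilde O(1)$ messages per user and error $\tilde O(1)$ [17, Theorem 3.7, with $n_0$ hash bins and the domain padded if necessary]. Run $\tilde O(1)$ instances, dividing the privacy and failure budgets among them. In instance $j$, a user reports the $j$-th row of $A$ that contains her value, or a null symbol. Add up the instances and apply $L$. □

## 3 Two Straw-man Mechanisms

Fix an $(n_0,M,\gamma)$-base protocol $\mathcal B$ and let $s=n/n_0$. When $s\gg M$, a run of $\mathcal B$ costs $o(n)$ messages. There are two simple ways to exploit this.

### 3.1 Sampling

A *batch* is a uniformly random set of $n_0$ users, chosen with public coins. One can run $\mathcal B$ on a batch and multiply the answers by $s$. The Chernoff bound, which also holds for sampling without replacement [14], gives the following.

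**Lemma 3.1.** *If a fixed set of $D$ users has $Y$ members in a batch, then $|sY-D|\le\sqrt{3sD\Lambda}+3s\Lambda$ except with probability $2e^{-\Lambda}$.*

Sampling alone thus has error about $\sqrt{sn}$, but it is accurate for counts that involve few users.

### 3.2 Small Domains

Suppose all values lie in a public set $\Gamma\subseteq[B]$. Every user sends her value as one message. In addition, $n_0$ designated users each draw a uniform dummy $u_j\in\Gamma$, send it in the same format, and run $\mathcal B$ on the dummies. The analyzer evaluates each query on all the values received and subtracts the answer of $\mathcal B$.

The dummies form a privacy blanket [2, 17]. Cancelling their effect with further messages follows the spirit of [12, 18], but needs no structure in the query strategy.

**Lemma 3.2.** *This mechanism sends $n+n_0(M+1)$ messages in expectation and has error $\gamma$ with probability $1-\beta_0$. If $\varepsilon_1,\delta_1\in(0,1]$ and $n_0\ge48|\Gamma|\ln(2/\delta_1)/\varepsilon_1^2$, it is $(\varepsilon_0+\varepsilon_1,\delta_0+\delta_1)$-DP.*

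*Proof.* Only privacy needs an argument. Let one value change from $y$ to $y'\ne y$, and remove the other real values from the view. Let $P_y(u)$ be the probability of a fixed event when the value is $y$ and the dummies are $u$. Let $N_z(u)$ be the number of dummies equal to $z$, and let
$$H=\{u:N_y(u)+1\le e^{\varepsilon_1}N_{y'}(u)\}.$$

Put $\nu=n_0/|\Gamma|$. By the Chernoff bound, $N_y\le(1+\varepsilon_1/4)\nu$ and $N_{y'}\ge(1-\varepsilon_1/4)\nu$ except with probability $\delta_1$. Since $1\le\varepsilon_1\nu/4$ and $1+\varepsilon_1/2\le e^{\varepsilon_1}(1-\varepsilon_1/4)$, we get $\Pr[u\notin H]\le\delta_1$.

If $u_j=y'$, let $u^j$ be $u$ with that entry changed to $y$. The value $y$ with dummies $u$ gives the same multiset as $y'$ with dummies $u^j$, and the two inputs to $\mathcal B$ are neighbors. Hence $P_y(u)\le e^{\varepsilon_0}P_{y'}(u^j)+\delta_0$. For $u\in H$, averaging over $j$ gives
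$$P_y(u)\le\delta_0+e^{\varepsilon_0+\varepsilon_1}\sum_{j:\,u_j=y'}\frac{P_{y'}(u^j)}{N_y(u^j)}.$$
Each tuple $u'$ equals $u^j$ for exactly $N_y(u')$ pairs $(u,j)$. Taking expectations over the uniform $u$, we obtain $\mathbb E P_y\le e^{\varepsilon_0+\varepsilon_1}\mathbb E P_{y'}+\delta_0+\delta_1$. □

## 4 Universal Domain Reduction Mechanism

The two straw-men complement each other, as an example shows.

**Example 4.1.** Let the values be spread evenly over a square, and let the queries be rectangles. Lay a $\sqrt r\times\sqrt r$ grid over the square, with $r=n/\mathrm{polylog}\,n$, and round each value to the center of its cell. Lemma 3.2 answers the queries on the rounded values. For each rectangle, rounding changes the membership of only $O(n/\sqrt r)$ users. Sampling corrects for these users with error $\tilde O(n^{1/4})$.

This fails if the values crowd into one column of the grid, so the rounding must be learned from the data. A general workload also offers no grid to start from. △

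### 4.1 Mechanism Overview

1. Learn a *center map* $c:[B]\to[B]$ with few distinct values, such that for each query $w$, few users have $w(v_i)\ne w(c(v_i))$.
2. Run the mechanism of Section 3.2 on the centers $c(v_i)$.
3. Let a fresh batch run $\mathcal B$ twice, once on its values and once on its centers. Add $s$ times the difference to the answers from step 2.

Only step 2 involves all the users. A parameter $K\ge2$ trades rounds for error.

**Theorem 4.1.** *Let $W$ be any workload with an $(n_0,M,\gamma)$-base protocol $\mathcal B$, where $n_0\le n$. Let $s=n/n_0$, and suppose $r=\lfloor\varepsilon^2n_0/\Lambda^3\rfloor\ge4$. There is an $(\varepsilon,\delta)$-DP protocol that sends $1+\Lambda^3(M+1)/s$ messages per user and has error*
$$\tilde O\Big(Ks(\gamma+1)+K\sqrt{sn/t_W(r)}\Big).$$
*It uses $O((1+\log_KB)(1+\log_KQ))$ times as many rounds as $\mathcal B$.*

*Remark.* For $M=\tilde O(1)$, take $K=2$ and $n_0=\lfloor n/(\Lambda^4(M+1))\rfloor$. This gives $1+1/\Lambda$ messages and the bound stated in Section 1.1. If $B$ and $Q$ are polynomial in $n$ and $\mathcal B$ has one round, then $K=n^\eta$ gives $O(1/\eta^2)$ rounds at the cost of a factor $n^\eta$ in the error.

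For the rest of this section let $t=\min\{r,t_W(r)-1\}$. Any $t$ queries produce at most $r$ classes. Since $r\ge4$ implies $t_W(r)\ge2$, we have $t\ge1$ and
$$n/t\le n/r+2n/t_W(r).\tag{1}$$

### 4.2 Finding Centers without the Data

We first find a map under which each query disagrees on few *domain elements*. The proof adapts the reweighting argument of [5].

**Lemma 4.2.** *For every $X\subseteq[B]$ there is a map $c:X\to X$ with at most $\Lambda r$ values such that each disagreement set*
$$A_w=\{x\in X:w(x)\ne w(c(x))\}$$
*has at most $\Lambda|X|/t$ elements.*

*Proof.* Given a distribution $\lambda$ on the queries, define the distance between $x$ and $y$ as $\Pr_{w\sim\lambda}[w(x)\ne w(y)]$. Let $\rho=2\ln B/t$, and draw $t$ queries from $\lambda$. A pair at distance more than $\rho$ stays in one class with probability at most $e^{-\rho t}=B^{-2}$. By a union bound, the domain has a partition into at most $r$ classes of diameter at most $\rho$.

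If $|X|\le r$, use the identity map. Otherwise let $q=\lceil|X|/(2r)\rceil\le|X|/r$, and give each query weight 1. Repeat the following step while more than half of $X$ is unassigned.

Let $\lambda$ be proportional to the weights. Some class of the corresponding partition contains at least $q$ unassigned elements. Take $q$ of them and map them all to one of them. Let $\phi_w$ be the fraction of these elements on which $w$ disagrees with the center, and multiply the weight of $w$ by $1+\phi_w\ge2^{\phi_w}$.

There are at most $r$ steps. Each multiplies the total weight by $1+\mathbb E_\lambda\phi_w\le e^\rho$. So for each $w$, the sum of $\phi_w$ over all steps is at most $\log(Qe^{\rho r})$. As $t\le r$, the number of disagreements of $w$ is at most
$$\frac{|X|}r\Big(\log Q+\frac{2r\log B}t\Big)\le\frac{|X|\log(QB^2)}t.$$

Now recurse on the unassigned elements, of which there are at most $|X|/2$. The bound on disagreements at most doubles, and at most $r(\log B+1)$ centers are used. □

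### 4.3 Adapting the Centers to the Data

A small disagreement set may still hold many users. The main observation is that such sets can be dealt with by discarding only a few of them. Their union is then a small part of the domain, on which we start again. Set
$$\tau=2K^2\Lambda n/t+s(12\Lambda+\gamma^2),\qquad\Delta=\sqrt{\Lambda\tau/s}.$$

The sets $A_w$ are not queries of $W$, but random signs [1] let $\mathcal B$ measure them. Given a public set $S$ and a map $c$ defined on it, the procedure $\mathrm{Test}(S,c)$ draws one batch and does the following $\Lambda$ times in parallel.

The batch runs $\mathcal B$ twice. A member with $v_i\in S$ submits $v_i$ to one run and $c(v_i)$ to the other, in an order given by a fresh public coin. All other members submit $\perp$ to both.

A query is *flagged* if its two answers differ by more than $4\Delta$ in some repetition. The test is *correct* if it flags no $w$ with $\mathrm{load}(A_w\cap S)\le\tau$, and flags every $w$ with $\mathrm{load}(A_w\cap S)\ge200\Lambda\tau$.

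**Lemma 4.3.** *The probability that a test is incorrect although all its runs of $\mathcal B$ have error at most $\gamma$ is $O(Qe^{-\Lambda/12})$.*

*Proof.* Fix $w$, and let $Y$ members of the batch have values in $A_w\cap S$. In each repetition, the two answers differ by a sum $\Sigma$ of $Y$ independent signs, up to an error of $2\gamma\le2\Delta$.

If the load is at most $\tau$, Lemma 3.1 gives $Y\le2\tau/s$. By Hoeffding's inequality, $|\Sigma|\le\sqrt{2Y\Lambda}\le2\Delta$ in all repetitions, except with probability $2\Lambda e^{-\Lambda}$.

If the load is at least $200\Lambda\tau$, Lemma 3.1 gives $Y\ge100\Delta^2$. Since $\mathbb E\Sigma^4\le3Y^2$, the Paley–Zygmund inequality gives $|\Sigma|\ge\sqrt{Y/2}>7\Delta$ with probability at least $1/12$ in each repetition. All repetitions miss with probability at most $e^{-\Lambda/12}$.

A union bound over the queries finishes the proof. □

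**Algorithm 1: Domain reduction**

1. Set $X\leftarrow[B]$.
2. For phases $j=1,\dots,T$, where $T=\lceil\log_K(4B/\beta)\rceil$:
   - Apply Lemma 4.2 to $X$ to get $c_j$ and its sets $A_w$. Set $S\leftarrow X$ and $F\leftarrow W$.
   - For steps $i=0,\dots,\lceil\log_KQ\rceil$:
     - Run $\mathrm{Test}(S,c_j)$, and delete the unflagged queries from $F$.
     - *Select* each $w\in F$ independently with probability $p_i=\min\{1,K^i/Q\}$, using public coins.
     - Remove from $S$ the sets $A_w$ of the selected queries.
   - Set $c(x)\leftarrow c_j(x)$ for $x\in S$, and set $X\leftarrow X\setminus S$.
3. Map any remaining elements of $X$ to $\perp$.

The selection rule, and the charging argument below, follow Grunau et al. [13].

**Lemma 4.4.** *The map $c$ always has at most $\Lambda^2r$ values. The probability that all tests are correct and yet some query has $w(v_i)\ne w(c(v_i))$ for more than $200\Lambda\tau T$ users is at most $\beta/4$.*

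*Proof.* There are at most $T\Lambda r+1\le\Lambda^2r$ values.

In each phase, every query is either deleted from $F$ or selected in the last step, where $p_i=1$. As $S$ only shrinks, correct tests guarantee $\mathrm{load}(A_w\cap S)\le200\Lambda\tau$ at the end of the phase. It therefore suffices to show that $X$ becomes empty.

Fix a phase, the history before it, and a user with value $x\in X$. Charge her once for every selection of a query $w$ with $x\in A_w$ made in a step that starts with $x\in S$. Let $J_i$ indicate that $x\in S$ at the start of step $i$. With $F$ taken after the deletions in that step, let
$$y_i=p_i\,|\{w\in F:x\in A_w\}|.$$
Her expected charge is $\sum_i\mathbb E[J_iy_i]$. We have $y_0\le1$ and $y_{i+1}\le Ky_i$.

Given everything before the selection in step $i$, the probability $z_i$ that no set containing $x$ is selected satisfies $z_i\le e^{-y_i}\le1/(1+y_i)$. Thus $y_iz_i\le1-z_i$, and
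$$\mathbb E[J_{i+1}y_{i+1}]\le K\,\mathbb E[J_iy_iz_i]\le K\,\mathbb E[J_i(1-z_i)]=K\,\mathbb E[J_i-J_{i+1}].$$
The sum telescopes, so her expected charge is at most $K+1$.

If the tests are correct, every selection charges more than $\tau$ users. Hence the expected number of selections in the phase, counted as zero if a test is incorrect, is at most $(K+1)n/\tau$. The next $X$ is the union of the selected sets. Its expected size, counted in the same way, is at most
$$\frac{(K+1)n}\tau\cdot\frac{\Lambda|X|}t\le\frac{|X|}K.$$
By induction and Markov's inequality, the probability that all tests are correct and the final $X$ is nonempty is at most $B/K^T\le\beta/4$. □

*Proof of Theorem 4.1.* As $C_0$ is large, there are at most $\Lambda^2/100$ tests, and at most $\Lambda^3/4$ runs of $\mathcal B$ in all. This gives the message count. The round count follows from Algorithm 1.

In each run of $\mathcal B$ on a batch, a member's input is a public function of her own value. So the run is $(\varepsilon_0,\delta_0)$-DP given the history. Since $c$ has at most $\Lambda^2r\le\varepsilon^2n_0/\Lambda$ values, Lemma 3.2 applies with $\varepsilon_1=\varepsilon/2$ and $\delta_1=\delta/2$. Composition gives $(\varepsilon,\delta)$-DP.

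By Lemmas 4.3 and 4.4 and a union bound, with probability at least $1-3\beta/4$ all runs of $\mathcal B$ are accurate and every query disagrees on at most $D=200\Lambda\tau T$ users. In step 3, apply Lemma 3.1 separately to the users with $w(v_i)-w(c(v_i))=1$ and to those with $-1$. Except with further probability $4Qe^{-\Lambda}\le\beta/4$, every answer has error at most
$$\gamma+2s\gamma+2\sqrt{3sD\Lambda}+6s\Lambda=\tilde O\big(s(\gamma+1)+K\sqrt{sn/t}\big).$$
Now use (1) and $n/r=\tilde O(s)$. □

## 5 Lower Bounds

We construct a second dataset that explains the transcript as well as the real one does. Accuracy forces the two datasets to be close, while privacy and the message budget force them apart. The argument remains valid if users may also publish any number of non-anonymous messages for free, as long as these count as part of $\Pi$.

### 5.1 Twin Datasets

Fix integers $m\ge1$ and $1\le k\le n$, a number $\theta\in(0,1]$, and a set $X\subseteq[B]$. Split the users into $\lceil n/k\rceil\le2n/k$ groups of size at most $k$. A user is *light* if she sends at most $m$ messages in the whole execution. An execution is *successful* if all answers are within $\alpha$, at most $(m+1)n$ messages are sent, and at least $\theta n$ users are light.

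Draw $v$ uniformly from $X^n$ and run the protocol. Let $Z$ consist of:

- the transcript $\Pi$;
- the value and the messages of every user who is not light;
- for each group $G$, its set $L_G$ of light users and the multiset $O_G$ of all messages they sent.

Given $Z$, draw a *twin* $v'$ independently from the conditional law of $v$. A user $i\in L_G$ is *lost* if $v_i\notin\{v'_j:j\in L_G\}$.

**Lemma 5.1.** *For all $p,\theta\in(0,1]$ there is a constant $C$, independent of $m$ and $k$, such that the following holds for $n\ge C$. Suppose an $(\varepsilon,\delta)$-DP protocol is successful with probability at least $p$ on every input, and $|X|\ge k(Cn/k)^m$. Then with probability at least $p^2/2$, both of the following hold:*

*(a) each query has $w(v_G)\ne w(v'_G)$ for at most $C(\alpha+1)^2$ groups $G$;*

*(b) at least $\theta n/(4k)$ groups contain more than $k/\log|X|$ lost users.*

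*Proof.* **Independence.** Let $P_i(\sigma\mid x,\pi)$ be the probability that user $i$, holding $x$ and shown the history $\pi$ round by round, sends the tagged multiset $\sigma$ (and any non-anonymous messages that $\pi$ attributes to her). Private coins are independent. So given $\Pi=\pi$, the law of $(v_i,\sigma_i)_{i\le n}$ is proportional to $\prod_iP_i(\sigma_i\mid v_i,\pi)$, restricted to tuples whose union is the multiset of shuffled messages in $\pi$.

Fixing $Z$ replaces this restriction by one restriction per group: the $\sigma_i$ with $i\in L_G$ have size at most $m$ and union $O_G$. Hence the groups are independent given $Z$, and the law of $v_{L_G}$ depends only on $(\Pi,L_G,O_G)$.

**Part (a).** Success is determined by $(v,Z)$. By Jensen's inequality, both $(v,Z)$ and $(v',Z)$ are successful with probability at least $p^2$. In that case $|w(v)-w(v')|\le2\alpha$ for every $w$.

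Condition on $Z$ and on the unordered pairs $\{v_G,v'_G\}$. This determines whether (a) holds, and it leaves the orders of the pairs independent and uniform. If some $w$ violates (a), then $w(v)-w(v')$ is a randomly signed sum of $g>C(\alpha+1)^2$ nonzero integers. By Erdős's Littlewood–Offord theorem [9], it takes any one value with probability at most $\binom g{\lfloor g/2\rfloor}2^{-g}\le g^{-1/2}$. So the probability that both are successful and (a) fails is at most $(4\alpha+1)/(\sqrt C(\alpha+1))\le4/\sqrt C$.

**Part (b).** Reveal the values of a group one by one, and let $\Phi_j$ be the law of $\Pi$ given the first $j$ of them. Privacy and the independence of the values give $\Phi_j(E)\le e\,\Phi_{j-1}(E)+\delta$ for every event $E$. For $E=\{\pi:\Phi_j(\pi)>2e\,\Phi_{j-1}(\pi)\}$, this yields $\Phi_j(E)\le2\delta$. Thus, except with probability $2n\delta$, every group satisfies
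$$\Pr[\Pi=\pi\mid v_G]\le(2e)^k\Pr[\Pi=\pi]\tag{2}$$
at the realized transcript $\pi$.

Call $G$ *exposed* if (2) holds for it, the transcript has at most $(m+1)n$ messages, $|L_G|\ge\theta k/4$, and at most $k/\log|X|$ of its users are lost. We bound the probability of this event by summing over all possible values of $(L_G,O_G)$. The twin values of $L_G$ depend only on these and on $\Pi$. So by (2), at the cost of a factor $(2e)^k$, we may treat $v_G$ as uniform and independent of $\Pi$ and of the twin values.

There are at most $2^k$ choices of $L_G$. If $|L_G|=\ell$, then $O_G$ consists of at most $m\ell$ out of at most $2mn$ messages. It therefore has at most
$$(2en/\ell)^{m\ell}\le\big(8en/(\theta k)\big)^{m\ell}$$
choices. The probability that all but at most $k/\log|X|$ of $\ell$ uniform values fall in a fixed set of size at most $k$ is at most
$$2^k(k/|X|)^{\ell-k/\log|X|}\le4^k(k/|X|)^\ell.$$
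Multiplying, and using the assumption on $|X|$, we find that for large $C$,
$$\Pr[G\text{ is exposed}]\le(16e)^k\Big(\frac{8e}{\theta C}\Big)^{\theta k/4}\le\xi,\qquad\text{where }\xi=16e\Big(\frac{8e}{\theta C}\Big)^{\theta/4}<1.$$
By Markov's inequality, fewer than $\theta n/(4k)$ groups are exposed, except with probability $8\xi/\theta$.

The groups with $|L_G|<\theta k/4$ hold at most $\theta n/2$ light users in total. So in a successful execution, at least $\theta n/(2k)$ groups have $|L_G|\ge\theta k/4$. Each of them that satisfies (2) and is not exposed has more than $k/\log|X|$ lost users.

Both parts therefore hold with probability at least $p^2-4/\sqrt C-2n\delta-8\xi/\theta$. This is at least $p^2/2$ for large $C$. □

### 5.2 A Lower Bound for Every Workload

**Theorem 5.2.** *Fix an integer $m\ge1$ and a constant $\mu<(1-\beta)(m+1)$. There is a constant $C'$ such that, for every workload $W$, every $(\varepsilon,\delta)$-DP protocol with $\mu$ messages per user, error $\alpha$ and any number of rounds satisfies*
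$$\alpha+1=\Omega\Big(\sqrt{n/t_W(C'n^m)}\Big).$$

*Proof.* Choose $\mu'$ with $\mu/(1-\beta)<\mu'<m+1$. By Markov's inequality, with probability at least $p=1-\beta-\mu/\mu'>0$ the answers are accurate and at most $\mu'n$ messages are sent. In that case at least a fraction $\theta=1-\mu'/(m+1)$ of the users are light.

Take $C$ from Lemma 5.1 and let $C'=C^m$. Assume that $t^*=t_W(C'n^m)$ is finite. Choose $t^*$ queries that produce at least $C'n^m$ classes, and let $X$ contain one element of each class.

Apply Lemma 5.1 with $k=1$. At least $\theta n/4$ users have $v_i\ne v'_i$, and each such pair is separated by one of the chosen queries. No query separates more than $C(\alpha+1)^2$ pairs. Hence $t^*C(\alpha+1)^2\ge\theta n/4$. □

Let $\alpha_{\rm c}(\varepsilon,\delta,\beta)$ be the optimal central-DP error of $W$ on $n$ users.

**Corollary 5.3.** *For every workload, the optimal error $\alpha^*$ of interactive protocols with $1+1/\log n$ messages per user satisfies*
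$$\alpha^*+1=\Omega\Big(\alpha_{\rm c}(\varepsilon,\delta,\beta)+\sqrt{n/t_W(C'n)}\Big),$$
$$\alpha^*=\tilde O\Big(1+\alpha_{\rm c}(\varepsilon_0,\delta_0/2,\beta_0)+\sqrt{n/t_W(n/\mathrm{polylog}\,n)}\Big).$$

*Proof.* A curator can simulate any shuffle protocol, so the first bound follows from Theorem 5.2.

For the second, we use [4, Theorem 3.2]: one user can send an $\ell$-bit string to another in one round with $O(\ell)$ shuffled messages, so that the transcripts for any two strings are within statistical distance $3\cdot2^{-\ell}$. Let $n_0$ users send their values to one of them in this way, with $\ell=\Lambda$. The receiver pads the data with $\perp$, runs an optimal $(\varepsilon_0,\delta_0/2)$-DP central mechanism, and publishes the result. By composition this is a base protocol with $M=O(\Lambda)$. Apply Theorem 4.1. □

*Remark.* This base protocol meets the definition of Section 2.2, but its receiver sees raw values. It shows only that the lower bound is essentially the truth under that definition. Every protocol in Section 6 uses Lemma 2.1 instead, and has no such receiver.

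## 6 Applications

### 6.1 Multi-dimensional Range Queries

Let the domain be $[U]^d\cup\{\perp\}$, with $d$ constant and $U\ge n$. The queries are all axis-parallel boxes.

**Corollary 6.1.** *For $d\ge2$, the optimal error of interactive protocols with $1+o(1)$ messages per user is $\tilde\Theta(n^{1/2-1/(2d)})$.*

*Proof.* Any $t$ boxes produce at most $(2t+1)^d+1$ classes. Conversely, for $z\le U$, taking $z-1$ half-spaces per axis produces $z^d$ classes. So $t_W(N)=\Theta(N^{1/d})$ for $2\le N\le U^d$. Apply Lemma 2.1 and Theorems 4.1 and 5.2. □

For $d=1$, the same upper bound recovers the polylogarithmic error of [18], though with more rounds.

### 6.2 Data Cubes

Consider a table with a constant number of attributes, each with at least $n$ values. A *cuboid* is a set of attributes, and each of its *cells* counts the tuples with given values on these attributes. The workload consists of all cells of a chosen family of cuboids.

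The *breadth* of the family is the largest size of a subfamily in which every cuboid has a *private* attribute, one that no other cuboid of the subfamily has. A chain of roll-ups has breadth 1. The $k$-way marginals on $g$ attributes have breadth $g-k+1$.

**Corollary 6.2.** *For a family of breadth $d\ge2$, the optimal error of interactive protocols with $1+o(1)$ messages per user is $\tilde\Theta(n^{1/2-1/(2d)})$. For breadth 1 it is $\tilde O(1)$.*

*Proof.* Fix $t$ cells and a tuple $x$. Among the fixed cells that contain $x$, take a minimal subset covering the same set $I$ of attributes. By minimality each of its cells has a private attribute, so it has at most $d$ cells. These cells determine $I$ and the values of $x$ on $I$. The fixed cells containing $x$ are exactly those that use only attributes in $I$ and agree with these values. So there are $O(t^d)$ classes.

Conversely, take $d$ cuboids with private attributes. Let each private attribute range over $z\le n$ values, and fix all other attributes. Then $dz$ cells tell these $z^d$ tuples apart. Thus $t_W(N)=\Theta(N^{1/d})$ for $2\le N\le n^d$, and we conclude as before. □

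### 6.3 Range Queries with More Messages

For $m\ge2$, the separation number no longer determines the error. Ranges along either one of two axes have the same separation number as rectangles, up to a constant. The former have polylogarithmic error with $2+o(1)$ messages, by running two one-dimensional protocols. We now use larger groups in Lemma 5.1 to show that rectangles need many more. The domain is that of Section 6.1.

**Theorem 6.3.** *Let $d\ge2$, and fix $m$ and $\mu<(1-\beta)(m+1)$. Every $(\varepsilon,\delta)$-DP protocol for $d$-dimensional ranges with $\mu$ messages per user, in any number of rounds, has error*
$$\tilde\Omega\Big(n^{\frac{d-1}{2(m+d-1)}}\Big).$$
*Moreover, polylogarithmic error requires $\Omega(\log n/\log\log n)$ messages per user.*

*Proof.* Take $p,\theta,C$ as in the proof of Theorem 5.2, and set
$$k=\big\lceil(Cn)^{m/(m+d-1)}\big\rceil,\qquad h=\lceil\log(k\log^{d+1}n)\rceil.$$
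We show that
$$(\alpha+1)^2=\Omega\big(n/(k\log^{2d+1}n)\big),\tag{3}$$
with a constant depending only on $p,\theta,d$. This gives the first claim. If $2^h>n$, then (3) is trivial. Otherwise let $X=[2^h]^d$. Since $|X|\ge k^d\ge k(Cn/k)^m$, Lemma 5.1 applies.

A *dyadic box of shape* $a=(a_1,\dots,a_d)$ is a cell of the grid that cuts axis $j$ of $X$ into $2^{a_j}$ equal parts. Let $\mathcal F$ contain the dyadic boxes with $\sum_ja_j\in\{h-1,h\}$. There are $O(\log^{d-1}n)$ such shapes, so $|\mathcal F|=O(k\log^{2d}n)$.

Call user $i$ *isolated* if no box of $\mathcal F$ contains both $v_i$ and the value of another member of her group. She fails to be isolated with probability $O(k2^{-h}\log^{d-1}n)=O(1/\log^2n)$. Part (b) of Lemma 5.1 gives at least $\theta n/(4dh)$ lost users. By Markov's inequality, there is thus an outcome in which (a) holds and $\Omega(n/\log n)$ users are both lost and isolated.

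Let $i\in G$ be such a user. We claim that some box of $\mathcal F$ containing $v_i$ has different counts on $v_G$ and $v'_G$. Suppose not. Then each box of $\mathcal F$ containing $v_i$ contains the twin value of exactly one member of $G$. Nested boxes must contain the same member.

Any two shapes of sum $h$ are linked by steps that lower one entry and then raise one, and each half of such a step passes between nested boxes. So a single twin value $v'_j$ lies in all these boxes. The shapes with one entry equal to $h$ then force $v'_j=v_i$. Since $i$ is lost, $j$ is not light. Hence $j\ne i$ and $v_j=v'_j=v_i$, which contradicts isolation. This proves the claim.

Different isolated users of one group give different boxes. So $\Omega(n/\log n)$ pairs of a group and a box have different counts. By (a), there are at most $|\mathcal F|\,C(\alpha+1)^2$ such pairs, and (3) follows.

If $\mu\ge1$ is allowed to grow with $n$, take $m=\lceil4\mu\rceil$. With probability at least $1/4$, the answers are accurate and at most $2\mu n$ messages are sent. So we may use $p=1/4$ and $\theta=1/2$, and the constant in (3) does not depend on $m$. Polylogarithmic error then forces $n^{1/(m+d-1)}\le\mathrm{polylog}\,n$, which is the second claim. □

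In two dimensions, a range tree with large fan-out, built on a private sample, matches this bound.

**Theorem 6.4.** *For every integer $1\le m\le\log n/(2\log\log n)$, there is a two-round $(\varepsilon,\delta)$-DP protocol for two-dimensional ranges with $m+o(1)$ messages per user and error $\tilde O(n^{1/(2m+2)})$.*

*Proof.* Use the base protocol of Lemma 2.1, with $n_0$, $s=\tilde O(1)$ and $r$ as in Theorem 4.1 and the remark after it. Let $b=\lfloor(r/5)^{1/(m+1)}\rfloor$. The bound on $m$ gives $b\ge m$, so $(b+1)^m\le e\,b^m$. Therefore $n/b^m=\tilde O(n^{1/(m+1)})$.

*Round 1.* A batch runs $\mathcal B$. The analyzer picks a multiset $P$ of at most $n_0$ points whose counts are all within $\gamma$ of the answers, or the empty set if there is none. If $\mathcal B$ is accurate, the batch itself is a candidate. Lemma 3.1 then gives, for every rectangle $R$,
$$\mathrm{load}(R)\le2s|P\cap R|+\tilde O(1).\tag{4}$$

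*The cells.* An interval containing $\omega$ points can be *split $z$ ways* by cutting out its $z$-quantiles. This gives at most $z-1$ single coordinates and at most $z$ *gaps* between them, each gap containing at most $\omega/z$ points.

Start with the single level-0 gap $[U]$. For $j=1,\dots,m$ and each level-$(j-1)$ gap $I$, consider the points of $P$ in the strip $I\times[U]$.

- Split $I$ $b$ ways by their first coordinates. The pieces are *columns*, and the gaps among them are the level-$j$ gaps.
- Split $[U]$ $b^{m-j+1}$ ways by their second coordinates. The pieces are *rows*.

The products of a column and a row of the same strip are the *level-$j$ cells*. By induction there are at most $b^j$ level-$j$ gaps, each with at most $n_0/b^j$ points in its strip. So there are at most $4b^{m+1}<r$ level-$j$ cells, and a row that is a gap holds at most $n_0/b^m$ points of its strip. Let $c_j$ map each level-$j$ cell to a fixed point of that cell, and everything else to $\perp$.

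*Round 2.* For each $j$, run Lemma 3.2 on the values $c_j(v_i)$, with $\varepsilon_1=\varepsilon/(2m)$ and $\delta_1=\delta/(2m)$. Its condition holds because $c_j$ has at most $r\le\varepsilon^2n_0/\Lambda^3$ values. In parallel, a fresh batch runs $\mathcal B$ on its true values. Privacy follows by composition, and the message count is $m+O(m(M+1)/s)=m+o(1)$.

*Answering a query.* By inclusion–exclusion it suffices to answer $[1,x]\times[1,y]$. Consider its intersection with the strip of the level-$(j-1)$ gap containing $x$. This splits into three rectangles, possibly empty:

1. the full columns and full rows, which form a union of level-$j$ cells;
2. the full columns within one partial row, which contain at most $n_0/b^m$ points of $P$;
3. the part within one partial column, which is a level-$j$ gap, where we recurse.

After level $m$, the third part also contains at most $n_0/b^m$ points of $P$. A rectangle of the first kind has the same count on $c_j(v)$ as on $v$, so it is answered with error $\gamma$. By (4), each of the at most $m+1$ other rectangles has load $\tilde O(n/b^m)$. The fresh batch answers it with error $\tilde O(\sqrt{n/b^m})$, by Lemma 3.1.

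Adding up gives the stated error. The failure probability is at most $(m+2)\beta_0+4Qe^{-\Lambda}\le\beta$. □

For the largest permitted $m$, the error is polylogarithmic. Together with Theorem 6.3, this gives the last two rows of Table 1.

## 7 Conclusions

With interaction, the price of reducing a counting protocol to almost a single message per user is governed by how many queries it takes to tell about $n$ values apart. One-dimensional ranges need about $n$ queries, which explains why their domain can be reduced at almost no cost. Higher-dimensional ranges and data cubes of breadth at least 2 need far fewer, and over large domains no number of rounds avoids a polynomial loss.

We leave several questions open.

1. Our two bounds evaluate $t_W$ at $n/\mathrm{polylog}\,n$ and at $O(n)$. They can be far apart inside this window, for example when $B=n$. What is the optimal error there?
2. Is Theorem 6.3 tight when $d\ge3$ and $m\ge2$?
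3. Algorithm 1 enumerates the domain and the queries, and it takes several rounds. Which workloads allow the same error in two rounds, or in time polylogarithmic in $B$ and $Q$? Our protocols also do not address the one-round question for large domains raised in [18].
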